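# The Cost of a Safety Margin for Linear Decentralized Methods over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods for time-varying networks are tuned to a bound $\chi$ on the inverse spectral gap of the mixing matrices, and in practice this bound is a guess. We ask how many communication rounds are needed to reach accuracy $\varepsilon$ when the guess is right, if the error may grow by at most a factor $1/\varepsilon$ when the true bound is $\chi'\ge\chi$. We consider smooth strongly convex local functions with condition number $\kappa$, and linear methods, which have arbitrary memory and arbitrary coefficients fixed in advance. For large $\kappa$, $\chi\ge2$, $\varepsilon\le1/\kappa$ and an even number $n\ge\log_2\kappa$ of nodes, the answer is
$$\Theta\big(\min\{\chi'\sqrt\kappa,\ \chi\kappa\}\log(1/\varepsilon)\big).$$
So one can do no better than to tune for the worse network or to give up acceleration. We also find, up to a factor $\log^2\kappa$, how much is saved by tolerating faster growth of the error. Finally, for large $\kappa$, every linear method with the optimal rate diverges exponentially on a quadratic problem with six nodes, over a network whose gap is smaller than assumed by only a constant factor.

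## 1 Introduction

On a fixed network, the complexity of smooth strongly convex decentralized optimization is well understood. If the local functions have condition number $\kappa$ and the network has inverse spectral gap $\chi$, then the optimal number of communication rounds is of order $\sqrt{\chi\kappa}\log(1/\varepsilon)$ [18].

For time-varying networks, a geometric rate was proved in [13]. Rogozin and Gasnikov [15] ran gradient descent with inexact projections on the consensus subspace, at a cost of order $\chi\kappa\log^2(1/\varepsilon)$. They attributed the robustness of this scheme to the absence of acceleration in both of its loops, and asked whether either loop can be accelerated. When $\chi$ is known, the question has been settled. The outer loop can be accelerated [16], order $\chi\sqrt\kappa\log(1/\varepsilon)$ rounds suffice [6, 7, 8], and this many are necessary [6]. Later lower bounds cover slowly changing networks [11] and the global condition number [21].

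These results assume that the network obeys the bound given to the method. In this paper we study what happens when it may not. We require accuracy on networks with parameter $\chi$, and only a limit on the growth of the error on networks with parameter $\chi'\ge\chi$. We call $\chi'/\chi$ the safety margin. Our results concern linear methods (Definition 3.3), a class that contains the algorithms of [6, 7, 8, 13, 15, 16]. For $\chi\ge2$, large $\kappa$ and small $\varepsilon$ we prove the following.

* On any even number $n\ge6$ of nodes, a margin $\chi'/\chi\le\kappa^{1/2-2/n}$ multiplies the number of rounds by order $\chi'/\chi$ (Theorems 4.2 and 4.3).
* For even $n\ge\log_2\kappa$, the cost keeps growing in this way until it reaches the non-accelerated value $\chi\kappa\log(1/\varepsilon)$. Allowing the error to grow by $\varepsilon^{-p}$ lowers this ceiling by a factor $p$, up to $\log^2\kappa$, for $1\le p\le\sqrt\kappa/600$ (Theorem 4.3).
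* A method that is faster than these bounds allow diverges on a single quadratic problem and a single network sequence (Theorem 4.6).

The known lower bound [6] applies to a wider class of methods, but under our two requirements it gives only $\Omega(\chi\sqrt\kappa\log(1/\varepsilon))$. Ours is larger by a factor of up to $\sqrt\kappa$.

The closest work on robustness is by Sundararajan, Van Scoy and Lessard [19]. They show that time-invariant methods cannot beat gradient descent when gradients are merely sector-bounded, and they construct a graph sequence that destabilizes the NIDS algorithm. In our function class acceleration is possible, and our examples are quadratic. A conflict between acceleration and inexact oracles was established in [3]. Lower bounds through polynomial approximation are classical [1, 12]. The form of our answer was suggested by quantum search, where faulty queries destroy the quadratic speed-up [14] and classical queries do not combine usefully with quantum ones [17]. We use no results from that area.

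Section 2 describes the problem and the idea of the proof. Section 3 gives the definitions, and Section 4 presents the hard instance and the theorems. Proofs are in the appendices.

## 2 Misjudging the Network

Node $i$ holds a function $f_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize $\sum_i f_i$. For $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ this is the problem
$$F(X)=\sum_{i=1}^n f_i(x_i)\longrightarrow\min_{X\in K},\qquad K=\{X:\ x_1=\dots=x_n\}.$$
Let $X^*$ be its solution. In round $k$ the nodes can compute $XW_k$, where $W_k$ is a doubly stochastic matrix.

The method of [15] takes a gradient step and then multiplies by several mixing matrices. Suppose the $f_i$ are $\mu$-strongly convex and $L$-smooth, and the step is $\gamma=1/(L+\mu)$. Then on any network
$$\|X_{k+1}-X^*\|\le(1-\gamma\mu)\|X_k-X^*\|+\gamma\|\nabla F(X^*)\|.$$
A poor network therefore costs accuracy, but the iterates stay bounded.

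This gives two ways to guard against a network with parameter $\chi'$. One can use a non-accelerated method and pay order $\chi\kappa$, or tune an accelerated method to $\chi'$ and pay order $\chi'\sqrt\kappa$. The second option seems wasteful, because it delivers full accuracy where only boundedness was asked for. One might expect moderate momentum to give an intermediate cost such as $\sqrt{\chi\chi'\kappa}$. We show that no linear method does.

The proof uses quadratic problems indexed by an angle $t$. On them, the error of a linear method is a trigonometric polynomial in $t$. An accurate method needs frequencies of order $\sqrt\kappa\log(1/\varepsilon)$ in this polynomial. We place the error on a good static network at the center $\zeta=0$ of a holomorphic family, whose members are averages of errors on worse, time-varying networks. Near the boundary point $\zeta=1$, frequencies far above $N/\chi'$ are almost absent after $N$ rounds. If the whole family is bounded, subharmonicity transfers part of this smallness to the center.

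## 3 Preliminaries

### 3.1 Strong Convexity and Smoothness

Matrices in $\mathbb R^{d\times n}$ carry the Frobenius norm.

**Assumption 3.1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

The conjugate $F^*$ is then $(1/L)$-strongly convex and $(1/\mu)$-smooth, and its gradient is computed locally. The point $Y^*=\nabla F(X^*)$ minimizes $F^*$ on $K^\perp$, and $\nabla F^*(Y^*)=X^*$. All methods start from zero, and we measure errors relative to
$$R=\|X^*\|+\|\nabla F(X^*)\|/L.$$
The same combination appears in the complexity bound of [15].

### 3.2 Mixing Matrices

Let $J=\frac1n\mathbf 1\mathbf 1^\top$.

**Definition 3.2.** For $1\le\chi\le\infty$, the set $\mathcal W(\chi)$ consists of the symmetric positive semidefinite matrices $W$ with nonnegative entries, $W\mathbf 1=\mathbf 1$ and $\sigma_{\max}(W-J)\le1-1/\chi$.

For finite $\chi$, any sequence in $\mathcal W(\chi)$ satisfies the mixing assumption of [15] with $B=1$ and $\delta=1-1/\chi$. One member of $\mathcal W(\chi)$ is
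$$W_\chi=(1-1/\chi)I+J/\chi.$$

### 3.3 Linear Methods

**Definition 3.3.** A *linear method with $N$ rounds* is a finite list of instructions acting on stored matrices in $\mathbb R^{d\times n}$. Initially only the zero matrix is stored. The instructions are of three kinds.

1. Store a real linear combination of stored matrices.
2. Store $\nabla F(X)$, $\nabla F^*(X)$ or $\operatorname{prox}_{\gamma F}(X)$, where $X$ is stored and $\gamma>0$.
3. Perform the next round $k\in\{1,\dots,N\}$: store $XW_k$ for every $X$ stored before this round.

One stored matrix is the output. The list and its coefficients may depend on $n,\mu,L$ and on all parameters of the theorems below, but not on the functions $f_i$ or the matrices $W_k$.

Memory, message size and local computation are unrestricted, and coefficients may change at every step. Momentum, gradient tracking, error feedback, scheduled restarts and inner consensus loops of prescribed length are all allowed. Line search, clipping and node-dependent coefficients are not.

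**Definition 3.4.** Let $N^*$ be the least number of rounds of a linear method whose output $X$ satisfies, in every dimension and for all functions obeying Assumption 3.1,
$$\|X-X^*\|\le\varepsilon R\ \text{ if all }W_k\in\mathcal W(\chi),\qquad \|X-X^*\|\le\varepsilon^{-p}R\ \text{ if all }W_k\in\mathcal W(\chi').$$

## 4 The Cost of a Safety Margin

### 4.1 Hard Instance and Assumptions

**Assumption 4.1.** The number $n\ge6$ is even, $2\le\chi<\infty$, $\chi\le\chi'\le\infty$, and $1\le p\le\sqrt\kappa/600$.

Identify $\mathbb R^8$ with $\mathbb C^4$. Denote the standard basis by $e_1,\dots,e_4$ and the conjugate transpose by $x^{\mathsf H}$. Let $\nu=n/2$, and let $\mathbb U$ be the set of $\nu$-th roots of unity. The $n$ unitary matrices
$$O_z=\operatorname{diag}(1,z,\bar z,1),\qquad S_z=1\oplus\begin{pmatrix}0&z\\ \bar z&0\end{pmatrix}\oplus1\qquad(z\in\mathbb U)$$
form a dihedral group $\Gamma$, with average $P=\operatorname{diag}(1,0,0,1)$. We index the nodes by $\Gamma$.

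For real $t$, define an orthogonal projector $Q$ and a matrix $H$ by
$$Q_0=\frac12\begin{pmatrix}1-\cos t&\sin t\\ \sin t&1+\cos t\end{pmatrix},\qquad Q=Q_0\oplus Q_0,\qquad H=\mu I+(L-\mu)Q.$$
The problem $F_t$ has the local functions
$$f_g(x)=\tfrac12x^{\mathsf H}gHg^{-1}x-\operatorname{Re}(e_1^{\mathsf H}x),\qquad g\in\Gamma.$$
They satisfy Assumption 3.1.

Let $\Pi_z$ be the permutation matrix of the perfect matching $g\leftrightarrow gS_z$. One may picture two rings of $\nu$ nodes, with $z$ giving their relative rotation. Put $\eta=1/\chi'$, and let $\mathcal C$ be the convex hull of
$$J,\qquad(1-\eta)I+\eta J,\qquad(1-\eta)\frac{I+\Pi_z}2+\eta J\quad(z\in\mathbb U).$$
Then $W_\chi\in\mathcal C\subset\mathcal W(\chi')$.

### 4.2 Lower Bound

Define
$$T_*=10^{-6}\sqrt\kappa\,\min\Big\{\chi',\ \chi\big(\sqrt\kappa/p\big)^{1-4/n}\Big\}.$$

**Theorem 4.2.** Let Assumption 4.1 hold and $0<\varepsilon\le1/100$. Suppose that on every problem $F_t$ the output $X$ of a linear method with $N$ rounds satisfies

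1. $\|X-X^*\|\le\varepsilon R$ when $W_1=\dots=W_N=W_\chi$;
2. $\|X-X^*\|\le\varepsilon^{-p}R$ for all $W_1,\dots,W_N\in\mathcal C$.

Then $N>T_*\log(1/\varepsilon)$.

The proof is in Appendix A. Accuracy is required on just one static network, which the designer of the method knows.

### 4.3 Overall Complexity

**Theorem 4.3.** Let Assumption 4.1 hold and $0<\varepsilon\le1/\kappa$. Then
$$N^*=O\Big(\min\Big\{\chi'\sqrt\kappa,\ \chi\kappa,\ \frac{\chi\kappa\log^2\kappa}{p}\Big\}\log\frac1\varepsilon\Big).$$
If also $n\ge\log_2\kappa$, then
$$N^*=\Omega\Big(\min\Big\{\chi'\sqrt\kappa,\ \frac{\chi\kappa}p\Big\}\log\frac1\varepsilon\Big).$$
The constants are absolute. In particular, for $p=1$ and $n\ge\log_2\kappa$,
$$N^*=\Theta\big(\min\{\chi'\sqrt\kappa,\ \chi\kappa\}\log(1/\varepsilon)\big).$$

The upper bounds come from known methods. Appendix B proves them with the uniform constants that we need.

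**Remark 4.4.** Take $p=1$ and $n\ge\log_2\kappa$. Theorem 4.3 then says how far a linear method can improve the bound $\chi\kappa\log^2(1/\varepsilon)$ of [15] while keeping a given safety margin. One logarithm can be removed. The factor $\chi\kappa$ can be reduced by order $\max\{1,\sqrt\kappa\,\chi/\chi'\}$ and no more.

**Remark 4.5.** Theorem 4.2 needs both time variation and linearity.

If the network is static and the problem is quadratic, apply the Chebyshev iteration to the dual problem of [18], tuned to the spectrum $[1/(\chi L),1/\mu]$. It takes $O(\sqrt{\chi\kappa}\log(\kappa/\varepsilon))$ rounds. Its residual polynomial is bounded by $1$ on all of $[0,1/\mu]$, so its error is at most $\kappa R$ however small the true gap is.

If nonlinear steps are allowed and $R$ is known, each node can project the output of an optimal method on the ball of radius $R/\sqrt n$. This preserves accuracy and keeps the error at most $2R$.

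### 4.4 Extension to a Single Divergent Run

In Theorem 4.2 the bad problem and network may depend on $N$. The next result removes this dependence and assumes no uniform constants.

**Theorem 4.6.** Let Assumption 4.1 hold and $0<T\le T_*/2$. For each $N$, let $X_N$ be the output of a linear method with $N$ rounds. Suppose that on the static network $W_\chi$,
$$\limsup_{N\to\infty}\|X_N-X^*\|^{1/N}\le e^{-1/T}\quad\text{for every problem }F_t.\tag{1}$$
Then there are one problem $F_t$ and one infinite sequence in $\mathcal W(\chi')$ for which
$$\limsup_{N\to\infty}\|X_N-X^*\|^{1/N}\ge e^{p/(4T)}.$$

The proof is in Appendix C.

**Corollary 4.7.** Let $n=6$, $\chi\ge2$, $C_0\ge1$, $m=2\cdot10^6C_0$ and $\kappa\ge m^6$. If linear methods satisfy (1) with $T=C_0\chi\sqrt\kappa$, then on some quadratic problem and some sequence in $\mathcal W(m\chi)$,
$$\limsup_{N\to\infty}\|X_N-X^*\|^{1/N}\ge e^{1/(m^4\chi)}.$$

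*Proof.* Take $\chi'=m\chi$ and $p=\sqrt\kappa/m^3$. Then $T_*=2T$ and $p/(4T)\ge1/(m^4\chi)$. ∎

For example, ADOM satisfies the hypothesis with $C_0=14$ [7, Theorem 1]. The guaranteed rate of divergence does not slow down as $\kappa$ grows.

## 5 Conclusions and Future Work

For linear methods and margins up to $\kappa^{1/2-2/n}$, keeping the error from blowing up on a class of time-varying networks costs as much, up to a constant, as solving the problem on that class. With logarithmically many nodes this remains true until a non-accelerated method becomes cheaper. This gives a precise form to the link between robustness and the absence of acceleration suggested in [15].

Our constants are far from practical, and several questions remain. We do not know whether the exponent $1-4/n$ is sharp for fixed $n$, or whether the factor $\log^2\kappa$ can be removed. The hard networks may change in every round and, for finite $\chi'$, have a weak link between every pair of nodes. It would be useful to know the cost of a margin on sparse or slowly changing networks.

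## A Proof of Theorem 4.2

For real $j\ge0$, let $\mathcal T_j$ be the space of complex trigonometric polynomials in $t$ of degree at most $j$. The norm $\|\cdot\|_\infty$ is the maximum over real $t$. Put
$$a=1-\frac4n=1-\frac2\nu\ge\frac13,\qquad C=\varepsilon^{-p}.$$

For $x\in\mathbb C^4$, let $[x]$ be the matrix whose column at node $g$ is $gx$. Then $[x]\Pi_z=[S_zx]$ and $[x]J=[Px]$. Hence each $W\in\mathcal C$ has a *symbol*: a $4\times4$ matrix $A$, depending linearly on $W$, such that $[x]W=[Ax]$.

**Lemma A.1.** Run a linear method on $F_t$ with matrices $W_k\in\mathcal C$ whose symbols are $A_k$. Its output is $[x]$, where
$$x=\sum_{b\in\{0,1\}^N}\ \sum_{c\in\{0,1\}^{N+1}}\omega_{b,c}\,Q^{c_N}A_N^{b_N}\cdots Q^{c_1}A_1^{b_1}Q^{c_0}e_1.$$
The coefficients $\omega_{b,c}$ do not depend on $t$ or on the $W_k$.

*Proof.* Every $g\in\Gamma$ fixes $e_1$, so
$$\nabla F_t([x])=[Hx-e_1],\qquad \nabla F_t^*([x])=[H^{-1}(x+e_1)],$$
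$$\operatorname{prox}_{\gamma F_t}([x])=[(I+\gamma H)^{-1}(x+\gamma e_1)].$$
Since $Q^2=Q$, the matrices $H$, $H^{-1}$ and $(I+\gamma H)^{-1}$ are combinations of $I$ and $Q$ with coefficients independent of $t$. The claim follows by induction on the instructions. ∎

Let $\lambda(t)=H_{11}=\mu+(L-\mu)(1-\cos t)/2$. The minimizer of $\sum_gf_g$ is $e_1/\lambda$, because the local gradients there are $(H_{21}/\lambda)\,ge_2$ and $Pe_2=0$. It follows that $R\le2\sqrt n/\lambda$. Define the *error polynomial* of the output $[x]$ by
$$E(W_1,\dots,W_N;t)=1-\lambda(t)\,e_1^{\mathsf H}x.$$
It belongs to $\mathcal T_{N+2}$ and is affine in each $W_k$. For real $t$,
$$|E|\le\lambda\|x-e_1/\lambda\|\le2\|[x]-X^*\|/R.\tag{2}$$
Write $E_0=E(W_\chi,\dots,W_\chi;\cdot)$. From now on we use the hypotheses of Theorem 4.2 only through their consequences
$$\|E_0\|_\infty\le2\varepsilon,\qquad\|E(W_1,\dots,W_N;\cdot)\|_\infty\le2C\quad\text{for all }W_k\in\mathcal C.\tag{3}$$

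We now introduce complex parameters. The matrix $D(\zeta)=\operatorname{diag}(1,1,\zeta,\zeta)$ commutes with $Q$ and $P$. For arbitrary $4\times4$ matrices $A_k$ and complex numbers $\zeta_k$, set
$$\mathcal E=1-\lambda\sum_{b,c}\omega_{b,c}\,e_1^{\mathsf H}\,Q^{c_N}A_N^{b_N}D(\zeta_N)\cdots Q^{c_1}A_1^{b_1}D(\zeta_1)\,Q^{c_0}e_1.\tag{4}$$
This trigonometric polynomial is affine in each $A_k$ and in each $\zeta_k$ separately. Let
$$v=\frac{e_2-e_3}{\sqrt2},\qquad V=\frac{I+S_1}2=I-vv^{\mathsf H},$$
$$A^{\rm off}=(1-\eta)I+\eta P,\qquad A^{\rm on}=(1-\eta)V+\eta P.$$
Let $\mathcal P$ be the convex hull of $\mathbb U$. It is a regular polygon with center $0$ and a vertex at $1$.

**Lemma A.2.**

1. If all $A_k\in\{A^{\rm off},A^{\rm on},P\}$ and all $\zeta_k\in\mathcal P$, then $\|\mathcal E\|_\infty\le2C$.
2. If all $A_k\in\{I,V,P\}$ and all $\zeta_k\in\{0,1\}$, then $\|\mathcal E\|_\infty\le2Ce^{3\eta N}$ and $\mathcal E\in\mathcal T_{2s+3}$, where
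$$s=\#\{k:A_k=P\}+\#\{k:\zeta_k=0\}.$$

*Proof.* 1. Since $\mathcal E$ is affine in each $\zeta_k$, we may assume that $\zeta_k\in\mathbb U$. Put $u_0=1$, $u_k=\zeta_1\cdots\zeta_k$ and $\tilde A_k=D(u_k)^{-1}A_kD(u_k)$. Then
$$Q^{c_k}A_k^{b_k}D(\zeta_k)=D(u_k)\,Q^{c_k}\tilde A_k^{b_k}\,D(u_{k-1})^{-1}.$$
The outer factors cancel along each product in (4), and $e_1^{\mathsf H}D(u_N)=e_1^{\mathsf H}$. Since $D(u)^{-1}S_1D(u)=S_u$, each $\tilde A_k$ is the symbol of a matrix in $\mathcal C$. So $\mathcal E$ is one of the error polynomials bounded in (3).

2. We have the affine combinations
$$I=\frac{A^{\rm off}-\eta P}{1-\eta},\qquad V=\frac{A^{\rm on}-\eta P}{1-\eta}.$$
The absolute values of their coefficients sum to $(1+\eta)/(1-\eta)$, which is at most $e^{3\eta}$ because $\eta\le1/2$. Expanding in each of the $N$ variables and using part 1 gives the norm bound.

For the degree, observe that
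$$v^{\mathsf H}Qv=\tfrac12(Q_{22}+Q_{33})=\tfrac12\quad\text{for every }t.$$
Therefore every product of factors $Q$ and $V$ is a linear combination, with coefficients independent of $t$, of
$$I,\quad Q,\quad vv^{\mathsf H},\quad Qvv^{\mathsf H},\quad vv^{\mathsf H}Q,\quad Qvv^{\mathsf H}Q.$$
Its entries have degree at most $2$, however long the product is. The constant factors $P$ and $D(0)$ cut each term of (4) into at most $s+1$ such products. The factor $\lambda$ adds one to the degree. ∎

Define $\alpha$ by $(1-\eta)(1-\alpha/2)=1-1/\chi$. Then $0\le\alpha\le2/\chi\le1$. For a complex number $\zeta$, choose the pairs $(A_k,\zeta_k)$ independently, equal to $(A^{\rm on},\zeta)$ with probability $\alpha$ and to $(A^{\rm off},1)$ otherwise. Let $G(\zeta)$ be the expectation of $\mathcal E$. It is a polynomial in $\zeta$ with values in $\mathcal T_{N+2}$.

**Lemma A.3.** $G(0)=E_0$.

*Proof.* The projector $D(0)$ commutes with $Q$ and $A^{\rm off}$, and it fixes $e_1$. When $\zeta=0$, every factor $A^{\rm on}$ in (4) has $D(0)$ immediately on its right. A copy of $D(0)$ can also be brought to its left, either from the nearest factor $A^{\rm on}D(0)$ on that side or from $e_1^{\mathsf H}=e_1^{\mathsf H}D(0)$.

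Hence all factors can be replaced by their upper left $2\times2$ blocks. These are $I$ for $D(\zeta_k)$, $\operatorname{diag}(1,1-\eta)$ for $A^{\rm off}$, and $\operatorname{diag}(1,(1-\eta)/2)$ for $A^{\rm on}$. By independence, taking the expectation replaces the block of each $A_k$ by its mean $\operatorname{diag}(1,1-1/\chi)$. This is the upper left block of the diagonal matrix $(1-1/\chi)I+P/\chi$, which is the symbol of $W_\chi$. ∎

Let $d_j(\zeta)$ be the distance from $G(\zeta)$ to $\mathcal T_j$ in the norm $\|\cdot\|_\infty$. Put $j_0=3+10\eta N$.

**Lemma A.4.** For $\zeta\in\mathcal P$,
$$d_j(\zeta)\le2C\min\Big\{1,\ \exp\Big(\frac{6N|1-\zeta|}\chi-\frac{j-j_0}2\Big)\Big\}.$$

*Proof.* The bound $2C$ follows from Lemma A.2(1). For the other bound, expand $A^{\rm off}$ and $A^{\rm on}$ by their definitions, and write $D(\zeta)=\zeta D(1)+(1-\zeta)D(0)$. This gives $G(\zeta)=\sum_\beta w_\beta\mathcal E_\beta$, where each $\mathcal E_\beta$ is of the kind in Lemma A.2(2), with count $s_\beta$. The weights are products over rounds. Since $|\zeta|\le1$,
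$$\sum_\beta|w_\beta|e^{s_\beta}=\Big[(1-\eta+e\eta)\big(1-\alpha+\alpha|\zeta|+e\alpha|1-\zeta|\big)\Big]^N\le\exp\Big(2\eta N+\frac{6N|1-\zeta|}\chi\Big).$$
The terms with $2s_\beta+3\le j$ lie in $\mathcal T_j$. For the others, $1\le e^{s_\beta-(j-3)/2}$. Thus
$$d_j(\zeta)\le2Ce^{3\eta N}e^{-(j-3)/2}\sum_\beta|w_\beta|e^{s_\beta},$$
and the claim follows. ∎

**Lemma A.5.** Let $j>j_0$ and
$$\theta_j=\min\Big\{1,\ \Big(\frac{(j-j_0)\chi}{72N}\Big)^{1/a}\Big\},$$
with $\theta_j=1$ if $N=0$. Then
$$d_j(0)\le2C\exp\Big(-\frac{(j-j_0)\theta_j}{4\pi}\Big).$$

*Proof.* We use the Schwarz–Christoffel map [4]
$$\psi(w)=c_\nu\int_0^w(1-u^\nu)^{-2/\nu}\,du,$$
where $c_\nu\in(0,1]$ is chosen so that $\psi(1)=1$. It maps the closed unit disc homeomorphically onto $\mathcal P$, is holomorphic inside, and fixes $0$ and every point of $\mathbb U$.

We claim that
$$|1-\psi(e^{i\theta})|\le3|\theta|^a\quad\text{for }|\theta|\le1.\tag{5}$$
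For $0<|\theta|\le\pi/\nu$, the speed of the curve $\psi(e^{i\theta})$ is $c_\nu|2\sin(\nu\theta/2)|^{-2/\nu}\le|\theta|^{-2/\nu}$. Integration gives the bound $|\theta|^a/a\le3|\theta|^a$. For $\pi/\nu\le|\theta|\le1$, the curve has covered at most $\lceil\nu|\theta|/(2\pi)\rceil$ sides of $\mathcal P$, each of length at most $2\pi/\nu$. Their total length is at most $|\theta|+2\pi/\nu\le3|\theta|\le3|\theta|^a$. This proves (5).

By the Hahn–Banach theorem, there is a complex linear functional $\Lambda$ of norm at most one that vanishes on $\mathcal T_j$ and satisfies $\Lambda G(0)=d_j(0)$. The function $h(w)=\Lambda G(\psi(w))$ is holomorphic in the disc and continuous on its closure, and $|h(w)|\le d_j(\psi(w))$.

By Lemma A.4, $|h|\le2C$ on the whole circle. By that lemma and (5), $|h(e^{i\theta})|\le2Ce^{-(j-j_0)/4}$ for $|\theta|\le\theta_j$. Since $\log|h|$ is subharmonic,
$$\log d_j(0)\le\frac1{2\pi}\int_{-\pi}^{\pi}\log|h(e^{i\theta})|\,d\theta\le\log(2C)-\frac{\theta_j}\pi\cdot\frac{j-j_0}4.\qquad∎$$

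*Proof of Theorem 4.2.* Assume (3), and suppose that $N\le T_*\ell$, where $\ell=\log(1/\varepsilon)$. Put
$$j_1=\sqrt\kappa\,\ell/10,\qquad\rho=600p/\sqrt\kappa\le1.$$
We have $j_1\ge200$ and $10\eta N\le10^{-4}j_1$, so $j_0\le j_1/2$. Also,
$$N\le10^{-5}j_1\chi\,(600/\rho)^a\le j_1\chi\rho^{-a}/144.$$
Let $r\ge1$ be an integer and $j=rj_1$. Then $j-j_0\ge rj_1/2$, and hence $\theta_j\ge\rho$. Since $j_1\rho/(8\pi)=60p\ell/(8\pi)\ge2p\ell$, Lemma A.5 gives
$$d_{rj_1}(0)\le2\varepsilon^{-p}\varepsilon^{2pr}\le2\varepsilon^r.$$

Let $g_r\in\mathcal T_{rj_1}$ be a best approximation of $G(0)=E_0$. Then $\|g_1\|_\infty\le4\varepsilon$ and $\|g_{r+1}-g_r\|_\infty\le4\varepsilon^r$, and $g_r=E_0$ for large $r$.

Now take
$$y=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac{2.5}{\sqrt\kappa}.$$
Then $\cosh y=(L+\mu)/(L-\mu)$, so $\lambda(iy)=0$ and $E_0(iy)=1$. By the maximum principle, every $g\in\mathcal T_j$ satisfies $|g(iy)|\le e^{jy}\|g\|_\infty$. Since $e^{j_1y}\le\varepsilon^{-1/4}$,
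$$1\le|g_1(iy)|+\sum_{r\ge1}|(g_{r+1}-g_r)(iy)|\le4\varepsilon^{3/4}+\sum_{r\ge1}4\varepsilon^{r-(r+1)/4}=4\varepsilon^{3/4}+\frac{4\varepsilon^{1/2}}{1-\varepsilon^{3/4}}.$$
The right side is less than $1$ for $\varepsilon\le1/100$, a contradiction. ∎

## B Proof of Theorem 4.3

The three methods below are the dual gradient method [20], a variant of ADOM [7], and an inexact accelerated proximal point method [5, 9]. The arguments are standard.

Let $\Phi$ be the restriction of $F^*-F^*(Y^*)$ to $K^\perp$. Since $\nabla F^*(Y^*)=X^*\in K$, convexity and smoothness of $F^*$ give
$$\Phi(0)\le\frac{L^2R^2}{2\mu},\qquad\|\nabla F^*(U)-X^*\|^2\le\frac2\mu\Phi(U)\quad(U\in K^\perp).\tag{6}$$

**Lemma B.1.** Let $h$ be $L_h$-smooth and $(L_h/\kappa_h)$-strongly convex on $\mathbb R^{d\times n}$. Let $U\in K^\perp$, let $W\in\mathcal W(\chi)$ with $\chi\le\infty$, and put $g=\operatorname{Proj}_{K^\perp}\nabla h(U)$. Then $U^+=U-\nabla h(U)(I-W)/L_h$ lies in $K^\perp$, and
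$$h(U^+)\le h(U)-\frac{\|g\|^2}{2\chi L_h}.$$
Consequently, the step multiplies $h-\min_{K^\perp}h$ by at most $1-1/(\chi\kappa_h)$.

*Proof.* We have $U^+-U=-(g-gW)/L_h\in K^\perp$. By smoothness,
$$h(U^+)-h(U)\le-\frac{\langle g,g-gW\rangle}{L_h}+\frac{\|g-gW\|^2}{2L_h}=-\frac{\|g\|^2-\|gW\|^2}{2L_h}.$$
Now use $\|gW\|\le(1-1/\chi)\|g\|$, and then strong convexity on $K^\perp$. ∎

The next lemma is Nesterov's estimate [10] with an additional term $M$.

**Lemma B.2.** Let $h$ be differentiable and $(1/L')$-strongly convex on $K^\perp$, with minimum value $0$ at $Y^*$. Let $U,Z,M\in K^\perp$ and $0<\tau<1$, and put
$$Y=\frac{U+\tau Z}{1+\tau},\quad g=\nabla h(Y),\quad\hat Z=Z+M,\quad\hat Z^+=(1-\tau)\hat Z+\tau Y-\tau L'g.$$
Then
$$h(Y)+\frac{\|\hat Z^+-Y^*\|^2}{2L'}\le(1-\tau)\Big(h(U)+\frac{\|\hat Z-Y^*\|^2}{2L'}\Big)+\tau\|g\|\|M\|+\frac{\tau^2L'}2\|g\|^2.$$

*Proof.* Translate so that $Y^*=0$. Expand the square, and use convexity of $\|\cdot\|^2$ and the identity $\tau(Z-Y)=Y-U$. This gives
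$$\frac{\|\hat Z^+\|^2}{2L'}\le\frac{(1-\tau)\|\hat Z\|^2+\tau\|Y\|^2}{2L'}-\tau\langle g,Y\rangle-(1-\tau)\langle g,Y-U+\tau M\rangle+\frac{\tau^2L'}2\|g\|^2.$$
Finally, $\langle g,Y\rangle\ge h(Y)+\|Y\|^2/(2L')$ and $\langle g,Y-U\rangle\ge h(Y)-h(U)$. ∎

*Proof of Theorem 4.3.* If $n\ge\log_2\kappa$, then $(\sqrt\kappa/p)^{4/n}\le4$, so the lower bound follows from Theorem 4.2.

For the upper bounds, write $\ell=\log(1/\varepsilon)\ge\log\kappa$. In each method all variables start from zero and the output is $\nabla F^*(U)$.

**1. The bound $\chi\kappa\ell$.** Take $N$ steps of Lemma B.1 with $h=F^*$. By (6), the error is at most $\kappa Re^{-N/(2\chi\kappa)}$ on $\mathcal W(\chi)$. It is at most $\kappa R\le\varepsilon^{-p}R$ on $\mathcal W(\infty)$.

**2. The bound $\chi'\sqrt\kappa\,\ell$.** Let $\chi'<\infty$ and $\tau=1/(2\chi'\sqrt\kappa)$. In a round with matrix $W\in\mathcal W(\chi')$, compute
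$$Y=\frac{U+\tau Z}{1+\tau},\qquad B=(1-\tau)M-\tau L\nabla F^*(Y),\qquad M^+=BW,$$
$$U^+=Y-\mu\nabla F^*(Y)(I-W),\qquad Z^+=(1-\tau)Z+\tau Y+B(I-W).$$
The component of $M$ in $K$ never affects $U$ or $Z$, so in the analysis we project $M$ on $K^\perp$. Then $\hat Z=Z+M$ evolves as in Lemma B.2 with $h=\Phi$ and $L'=L$. With $g=\nabla\Phi(Y)$, we have
$$\Phi(U^+)\le\Phi(Y)-\frac\mu{2\chi'}\|g\|^2,\qquad\|M^+\|^2\le\Big(1-\frac1{\chi'}\Big)\|M\|^2+\chi'\tau^2L^2\|g\|^2.$$
The first inequality is Lemma B.1. The second follows from $\|M^+\|\le(1-1/\chi')\|M\|+\tau L\|g\|$ and convexity of the square.

Define
$$\Psi=\Phi(U)+\frac{\|\hat Z-Y^*\|^2}{2L}+\frac{\|M\|^2}L.$$
Apply Lemma B.2 together with $\tau\|g\|\|M\|\le\|M\|^2/(2\chi'L)+\chi'\tau^2L\|g\|^2/2$. In the resulting bound on $\Psi^+$, the coefficient of $\|g\|^2$ is at most $2\chi'\tau^2L-\mu/(2\chi')=0$. The coefficient of $\|M\|^2/L$ is $1-1/(2\chi')\le1-\tau$. Hence $\Psi^+\le(1-\tau)\Psi$.

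Initially $\Psi\le L^2R^2/\mu$. By (6), the error is at most $\sqrt2\,\kappa Re^{-\tau N/2}$ on all of $\mathcal W(\chi')$, which contains $\mathcal W(\chi)$.

**3. The bound $\chi\kappa\ell\log^2\kappa/p$.** If $p<28\log\kappa$, this follows from part 1. Otherwise put
$$q=\frac p{14\log\kappa}\in[2,\sqrt\kappa],\qquad\tau=\frac1q,\qquad\gamma=\frac L{q^2-1},\qquad L'=L+\gamma=\gamma q^2.$$
The Moreau envelope
$$\Phi_\gamma(Y)=\min_{U\in K^\perp}\Big\{\Phi(U)+\frac{\|U-Y\|^2}{2\gamma}\Big\}$$
is $(1/\gamma)$-smooth and $(1/L')$-strongly convex on $K^\perp$, with minimum $0$ at $Y^*$. The inner minimum is attained at $\bar U=Y-\gamma\nabla\Phi_\gamma(Y)$.

An outer step first sets $Y=(U+\tau Z)/(1+\tau)$. It obtains $U^+$ by $m$ steps of Lemma B.1, started at $Y$, for $h=F^*+\|\cdot-Y\|^2/(2\gamma)$. It then sets
$$Z^+=(1-\tau)Z+\tau Y-q(Y-U^+).$$
Here $\kappa_h=(\kappa+q^2-1)/q^2\le2\kappa/q^2$. Lemma B.1 gives $\|U^+-\bar U\|\le\sigma\|Y-\bar U\|$, where $\sigma=\sqrt{\kappa_h}\,e^{-m/(2\chi\kappa_h)}$ on $\mathcal W(\chi)$ and $\sigma=\sqrt{\kappa_h}$ on $\mathcal W(\infty)$.

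Let $\Psi=\Phi_\gamma(U)+\|Z-Y^*\|^2/(2L')$. If $U^+=\bar U$, then Lemma B.2 with $M=0$ and smoothness of $\Phi_\gamma$ give $\Psi^+\le(1-1/q)\Psi$.

The function $\sqrt{\Phi_\gamma}$ is $(2\gamma)^{-1/2}$-Lipschitz, and $q/\sqrt{2L'}=(2\gamma)^{-1/2}$. So the inexactness changes $\sqrt{\Psi^+}$ by at most $\|U^+-\bar U\|/\sqrt\gamma$. Moreover, $Y$ is a convex combination of $U$ and $Z$, so
$$\|Y-\bar U\|\le\|Y-Y^*\|\le\sqrt{2L'\Psi}.$$
Therefore
$$\sqrt{\Psi^+}\le\Big(1-\frac1{2q}+\sqrt2\,q\sigma\Big)\sqrt\Psi.$$

Choose $m=O(\chi\kappa q^{-2}\log\kappa)$ so that $\sigma\le1/(6q^2)$ on $\mathcal W(\chi)$. The factor above is then at most $1-1/(4q)$ on $\mathcal W(\chi)$, and at most $1+2\sqrt\kappa\le\kappa$ on $\mathcal W(\infty)$. The initial value satisfies $\Psi_0\le L^2R^2/\gamma$. The error is at most $\sqrt{2L'\Psi}/\mu$, and initially this bound is at most $\sqrt2\,q\kappa R\le\kappa^2R$.

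After $\lceil12q\ell\rceil$ outer steps, the error is at most $\kappa^2\varepsilon^3R\le\varepsilon R$ on $\mathcal W(\chi)$. On $\mathcal W(\infty)$ it is at most $\kappa^{14q\ell}R=\varepsilon^{-p}R$. The number of rounds is $O(mq\ell)=O(\chi\kappa\ell\log^2\kappa/p)$. ∎

## C Proof of Theorem 4.6

We use the trigonometric Remez inequality [2, Section 5.1]. There is an absolute constant $c_0$ such that, if $g\in\mathcal T_j$ and $|g|\le1$ on $[0,2\pi]$ outside a set of measure at most $s\le\pi/2$, then $\|g\|_\infty\le e^{c_0js}$. The complex case follows from the real case by considering $\operatorname{Re}(e^{i\beta}g)$. It implies the following form of Leja's polynomial lemma.

**Lemma C.1.** Let $\mathcal G_N\subset\mathcal T_{N+2}$, and suppose that $\sup_N\sup_{g\in\mathcal G_N}|g(t)|<\infty$ for each real $t$. Then for every $\sigma>0$ and all large $N$, every $g\in\mathcal G_N$ satisfies $\|g\|_\infty\le e^{\sigma N}$.

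*Proof.* The supremum is a finite lower semicontinuous function of $t$. So for each $s\in(0,\pi/2]$, it is bounded by some constant $C_s$ outside a subset of $[0,2\pi]$ of measure at most $s$. The Remez inequality gives $\|g\|_\infty\le C_se^{c_0(N+2)s}$. Choose $s<\sigma/c_0$. ∎

*Proof of Theorem 4.6.* Let $E_N$ be the error polynomial of $X_N$, and suppose that the conclusion fails. Fix $t$. By (2), the function
$$u(W_1,W_2,\dots)=\sup_Ne^{-pN/(4T)}|E_N(W_1,\dots,W_N;t)|$$
is finite at every point of the compact metrizable space $\mathcal C^{\mathbb N}$. Its sublevel sets are closed. By Baire's theorem, $u$ is bounded by some $C_1$ on a set
$$\mathcal O_1\times\dots\times\mathcal O_r\times\mathcal C\times\mathcal C\times\cdots,$$
where the sets $\mathcal O_k$ are nonempty and open in $\mathcal C$.

Choose $W_k^0\in\mathcal O_k$ and $s\in(0,1)$ such that $(1-s)W_k^0+s\,\mathcal C\subset\mathcal O_k$ for all $k\le r$. Every point of $\mathcal C$ is then an affine combination of two points of $\mathcal O_k$, with coefficients $1/s$ and $1-1/s$. Since $E_N$ is affine in each $W_k$, we obtain $u\le C_1(2/s)^r$ on all of $\mathcal C^{\mathbb N}$.

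Such a bound holds for every $t$. Lemma C.1 with $\sigma=1/(4T)$ therefore gives, for all large $N$,
$$\|E_N(W_1,\dots,W_N;\cdot)\|_\infty\le e^{pN/(2T)}\quad\text{for all }W_k\in\mathcal C.$$
By (1) and (2), the sequence $e^{3N/(4T)}E_N(W_\chi,\dots,W_\chi;t)$ is also bounded for each $t$. The same lemma gives, for all large $N$,
$$\|E_N(W_\chi,\dots,W_\chi;\cdot)\|_\infty\le e^{-N/(2T)}.$$

Thus (3) holds with $\varepsilon=e^{-N/(2T)}$, and $\varepsilon\le1/100$ for large $N$. The proof of Theorem 4.2 used only (3), so $N>T_*N/(2T)$. This contradicts $T\le T_*/2$. ∎
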